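# Almost sure state constraints with lognormal diffusion: sharp logarithmic rates for Moreau-Yosida regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk-neutral PDE-constrained generalized Nash equilibrium problems are considered in which the diffusion coefficient is the exponential of a Matérn-type Gaussian field of smoothness $\alpha$ and the state must lie above a negative obstacle almost surely. The state constraint is shown to be equivalent to nonnegativity of the total source. Slater's condition holds whenever the game is feasible, yet a Lagrange multiplier exists only if the equilibrium also solves the game without state constraint. The convergence order of Moreau-Yosida regularization with parameter $\gamma$ is then determined for strongly monotone games whose control constraints are inactive at the equilibrium. If the free boundary is regular and $\alpha\ne1$, the error has exact order $(\log\gamma)^{-3/(4\min\{\alpha,1\})}$, and sample average approximations need exponentially many samples. For $\alpha\notin\{1,2\}$, the worst-case error over a family of games with $H^1$ sources has exact order $(\log\gamma)^{-1/(2\min\{\alpha,2\})}$. All results include the case of one player.

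## 1 Introduction

The conductivity of a soil or a composite is seldom known accurately, and its plausible values can span several orders of magnitude. It is therefore often modeled by a lognormal random field, cf. [4, 13]. Such a coefficient and its reciprocal have moments of every order, but neither is bounded. For optimal control without state constraints, the moments are sufficient, see e.g. [5].

Less is known when the state has to respect a bound. Gahururu, Hintermüller, and Surowiec [8] introduced risk-neutral PDE-constrained generalized Nash equilibrium problems (GNEPs) with an almost sure state constraint. For uniformly elliptic coefficients, they derive optimality conditions from Slater's condition and prove convergence of Moreau-Yosida (MY) regularization under the strict uniform feasible response (SUFR) condition. For one player, they also bound the probability of a constraint violation of given size by $O(1/\gamma)$. After their Assumption 1, they note that the state equation admits unbounded coefficients, but that their treatment of the constraint relies on bounded states.

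Bounded states are also the setting for almost sure constraints in [2, 9–11]. For deterministic problems, algebraic rates along the MY path are proved in [14]. We know of no description of the feasible set, and no convergence rate, for lognormal coefficients.

We determine how much of the theory in [8] extends to this case. The $N$ players control the state equation

$$-\operatorname{div}(e^{G}\nabla u)=f+z_1+\dots+z_N\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,$$

subject to $u\ge\psi$ almost surely. Here $\psi<0$, and $G$ is a Matérn-type field of smoothness $\alpha$. We prove the following.

1. The state constraint holds if and only if $f+\sum_i z_i\ge0$, regardless of the obstacle.
2. In a feasible game, the MY equilibria converge along subsequences, but their multipliers tend to zero. The optimality conditions of [8] fail whenever the state constraint affects the equilibrium, even under SUFR.
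3. For a strongly monotone game with inactive control constraints and a regular free boundary, the MY error has exact order $(\log\gamma)^{-3/(4\min\{\alpha,1\})}$ if $\alpha\neq1$. With $M$ samples, the lower bound holds with high probability for every $\gamma$, with $\log M$ in place of $\log\gamma$.
4. Over a family of strongly monotone games with $H^1$ sources, the worst-case error has exact order $(\log\gamma)^{-1/(2\min\{\alpha,2\})}$ if $\alpha\notin\{1,2\}$.

The main contributions are (3) and (4). The penalty only detects events whose probability is at least a negative power of $\gamma$. For the coefficients it detects, the adjoint states satisfy Harnack-type inequalities on a logarithmically small length scale, and these inequalities survive averaging. This gives the lower bounds. The upper bounds come from Cameron-Martin shifts that resolve exactly this scale. Rougher fields thus give faster convergence, and the two exponents saturate at different values of $\alpha$.

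That almost sure requirements induce constraints on a deterministic decision is a classical theme [15]. Large deviations have been used for rare chance constraints in [16], and our basic error inequality is of the type introduced by Falk [7].

Section 2 introduces the game. Section 3 treats feasibility and optimality conditions, and Sect. 4 contains the rates.

## 2 Problem formulation

### 2.1 Notation, assumptions, and preliminary results

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain of diameter $L$. The norm and inner product of $L^2(D)$ and $L^2(D)^N$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $t_\pm=\max\{\pm t,0\}$, and $B_r(x)$ is an open ball. In convolutions, functions on $D$ are extended by zero. Positive constants $c,C$ may change from line to line, but never depend on $\gamma$.

For $g\in C(\bar D)$ and $h\in L^2(D)$, let $U_gh\in H^1_0(D)$ be the weak solution of $-\operatorname{div}(e^g\nabla u)=h$. The operator $U_g$ is self-adjoint on $L^2(D)$, preserves nonnegativity, depends continuously on $g$, and satisfies

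$$\|U_gh\|_{H_0^1(D)}\le Ce^{\|g\|_\infty}\|h\|.\tag{2.1}$$

**Assumption 1**

(i) (*Coefficient*) $G$ is a centered stationary Gaussian field on $\mathbb R^d$. For some $\alpha>0$, its spectral density lies between two positive multiples of $(1+|\xi|^2)^{-\alpha-d/2}$.

(ii) (*Players*) For $i=1,\dots,N$, the set $Z^i_{\rm ad}\subset L^2(D)$ is closed, bounded, and convex, $\nu_i>0$, $u_d^i\in L^2(D)$, and $T_i\in\mathcal L(L^2(D))$.

(iii) (*Source and Obstacle*) $f\in L^2(D)$, $\psi\in C(\bar D)$, and $\psi\le-\kappa<0$.

(iv) (*Feasibility*) With $h(z):=f+\sum_iz_i$, some $z\in\mathcal Z_{\rm ad}:=\prod_iZ^i_{\rm ad}$ satisfies

$$U_Gh(z)\ge\psi\quad\text{a.e. in }D,\ \text{almost surely}.\tag{2.2}$$

Condition (i) covers all Matérn covariances, including the exponential covariance ($\alpha=1/2$). We use three standard facts, see [1, 3, 17].

**(G1)** The paths of $G$ are $C^n$ for integers $0\le n<\alpha$, and their $C^n$ norms on compact sets have all exponential moments. The spectral representation gives

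$$\begin{aligned}\mathbb E|G(x)-G(0)|^2&\le C|x|^{2\min\{\alpha,1\}}&&(\alpha\ne1),\\ \mathbb E|\nabla G(x)-\nabla G(0)|^2&\le C|x|^{2\min\{\alpha,2\}-2}&&(\alpha>1,\ \alpha\ne2).\end{aligned}\tag{2.3}$$

**(G2)** The Cameron-Martin space $\mathcal H$ of $G$ is $H^{\alpha+d/2}(\mathbb R^d)$, with an equivalent, translation invariant norm. Every $g\in\mathcal H$ lies in the support of the law of $G$ in $C(\bar D)$. By the Cameron-Martin formula and Cauchy-Schwarz, every measurable functional $\Theta\ge0$ satisfies

$$\mathbb E\,\Theta(G+g)\le e^{\|g\|_{\mathcal H}^2/2}\big(\mathbb E\,\Theta(G)^2\big)^{1/2}.\tag{2.4}$$

**(G3)** (Borell-TIS) Let $Y$ be the supremum of a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$. Then $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$.

### 2.2 The game and its regularization

Player $i$ minimizes

$$\tfrac12\mathbb E\|T_iU_Gh(z)-u_d^i\|^2+\tfrac{\nu_i}2\|z_i\|^2$$

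over $z_i\in Z^i_{\rm ad}$, subject to (2.2). The gradient of this objective in $z_i$ is

$$F_i(z)=\nu_iz_i+p_i(z),\qquad p_i(z):=\mathbb E\big[U_GT_i^*(T_iU_Gh(z)-u_d^i)\big].$$

By (2.1) and (G1), $p_i$ is continuous and affine into $H^1_0(D)$, hence completely continuous into $L^2(D)$. Let $\mathcal X_{\rm ad}$ consist of all $z\in\mathcal Z_{\rm ad}$ that satisfy (2.2). By convexity, the variational equilibria of [8, Def. 2] are the points $z^*\in\mathcal X_{\rm ad}$ with

$$(F(z^*),z-z^*)\ge0\qquad\forall z\in\mathcal X_{\rm ad}.\tag{2.5}$$

In the regularized game NEP$_\gamma$, the constraint (2.2) is dropped and $\frac\gamma2\mathbb E\|(\psi-U_Gh(z))_+\|^2$ is added to each objective. Its equilibria $z^\gamma$ are characterized by

$$z_i^\gamma=\operatorname{Proj}_{Z^i_{\rm ad}}\Big[\frac{\eta^\gamma-p_i(z^\gamma)}{\nu_i}\Big],\qquad \eta^\gamma:=\gamma\,\mathbb E[U_Gv^\gamma],\qquad v^\gamma:=(\psi-U_Gh^\gamma)_+,\tag{2.6}$$

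where $h^\gamma:=h(z^\gamma)$. The MY multiplier of [8] is $-\gamma v^\gamma$.

## 3 Existence and optimality conditions

### 3.1 The feasible set

We obtain information about the source by testing it with supersolutions.

**Lemma 1** *Let $g\in C(\bar D)$, and let $\lambda\in H^1(D)$ satisfy $-\operatorname{div}(e^g\nabla\lambda)=m\ge0$ in $D$, with $\|m\|\le\varepsilon$ and $|\lambda|\le\varepsilon$ on $\partial D$. Then*

$$(h,\lambda)\ge-\varepsilon\big(|D|^{1/2}\|h\|+\|(U_gh)_-\|\big)\qquad\forall h\in L^2(D).$$

*Proof* The weak maximum principle gives $|\lambda-U_gm|\le\varepsilon$. Moreover, $(h,U_gm)=(U_gh,m)\ge-\varepsilon\|(U_gh)_-\|$. □

Fix a radial $\phi\in C_c^\infty(\mathbb R^d)\subset\mathcal H$ with $\phi(x)=\frac12(|x|^2-L^2)-1$ on $B_{2L}(0)$. Thus $\phi(x-y)\le-1$ for $x,y\in\bar D$. Let $Q\subset D$ be compact, $y\in Q$, and $\|g_0\|_{C^2(\bar D)}\le K$. Put

$$g=g_0+R\phi(\cdot-y),\qquad\lambda(x)=R^{d/2}e^{-R|x-y|^2/2-g_0(x)}.\tag{3.1}$$

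Since $\lambda=R^{d/2}e^{R\phi(0)}e^{-g}$, we have

$$-\operatorname{div}(e^g\nabla\lambda)=R^{d/2}e^{R\phi(0)}(dR+\Delta g_0).$$

For large $R$, Lemma 1 therefore applies to (3.1) with $\varepsilon=Ce^{-cR}$, uniformly in $y$ and $g_0$.

**Theorem 1** *Let Assumption 1 hold and $h\in L^2(D)$. Then $U_Gh\ge\psi$ almost surely if and only if $h\ge0$. In particular, $\mathcal X_{\rm ad}=\{z\in\mathcal Z_{\rm ad}:h(z)\ge0\}$.*

*Proof* If $h\ge0$, then $U_Gh\ge0>\psi$.

Conversely, suppose that the closed set $\{g:U_gh\ge\psi\}$ has full measure. By (G2), it contains every $R\phi(\cdot-y)$. Lemma 1 and (3.1) with $g_0=0$ yield

$$\int_Dh(x)R^{d/2}e^{-R|x-y|^2/2}\,dx\ge-Ce^{-cR}\qquad(y\in Q).$$

As $R\to\infty$, the left side converges in $L^2$ to $(2\pi)^{d/2}h$. Since $Q$ was arbitrary, $h\ge0$. □

**Remark 1** An obstacle that is positive somewhere makes the game infeasible. Indeed, constants lie in the support of $G$, and $U_th\to0$ as the constant $t$ tends to $+\infty$.

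### 3.2 Equilibria and multipliers

By Theorem 1, every feasible state satisfies $U_Gh(z)\ge\psi+\kappa$. Every feasible point is thus a Slater point.

**Theorem 2** *Let Assumption 1 hold.*

(i) *NEP$_\gamma$ has an equilibrium for every $\gamma>0$. All its equilibria satisfy*
$$\mathbb E\|v^\gamma\|^2\le C/\gamma.\tag{3.2}$$

(ii) *Every sequence $z^{\gamma_n}$ with $\gamma_n\to\infty$ has a subsequence that converges strongly to a variational equilibrium. The multipliers $-\gamma v^\gamma$ converge to zero in $L^1(\Omega\times D)$.*

(iii) *Let $z^*$ be a variational equilibrium. Let $\mu\le0$ be a bounded, finitely additive measure on $\Omega\times D$ that vanishes on null sets and satisfies $\int(U_Gh(z^*)-\psi)\,d\mu=0$. Then $\mu=0$. Hence the optimality system of [8, Thm. 6] holds only if $z^*$ is a Nash equilibrium of the game without state constraint.*

*Proof* By (2.1), the projection formula in (2.6) defines a continuous map of $\mathcal Z_{\rm ad}$ into a compact subset of itself. Schauder's theorem gives an equilibrium. For $z\in\mathcal X_{\rm ad}$, (2.6) implies

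$$\begin{aligned}(F(z^\gamma),z-z^\gamma)&\ge(\eta^\gamma,h(z)-h^\gamma)\\&=\gamma\mathbb E(v^\gamma,U_Gh(z)-\psi)+\gamma\mathbb E\|v^\gamma\|^2\\&\ge\kappa\gamma\mathbb E\|v^\gamma\|_{L^1(D)}+\gamma\mathbb E\|v^\gamma\|^2.\end{aligned}\tag{3.3}$$

The left side is bounded, which proves (3.2).

Let $z^\gamma\rightharpoonup z^*$ along a sequence. Weak lower semicontinuity of the penalty and (3.2) give $z^*\in\mathcal X_{\rm ad}$. Taking $z=z^*$ in (3.3), we find

$$\sum_i\nu_i\|z_i^\gamma-z_i^*\|^2+\kappa\gamma\mathbb E\|v^\gamma\|_{L^1(D)}\le\sum_i(\nu_iz_i^*+p_i(z^\gamma),z_i^*-z_i^\gamma)\to0.$$

Passing to the limit in (3.3) gives (2.5). A subsequence argument completes (ii).

In (iii), we have $0\le\kappa\mu(\Omega\times D)$, so $\mu=0$. The subgradient conditions of [8] then reduce to $0\in F(z^*)+\mathcal N_{\mathcal Z_{\rm ad}}(z^*)$. □

## 4 Convergence rates for the Moreau-Yosida regularization

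### 4.1 Main results

**Assumption 2**

(i) (*Monotonicity*) $F$ is strongly monotone.

(ii) (*Inactive Control Constraints*) Let $z^*$ be the variational equilibrium. For each $i$, either $z_i^*$ lies in the $L^2$-interior of $Z^i_{\rm ad}$, or $Z^i_{\rm ad}=\{w:a_i\le w\le b_i\}$ and $a_i+\delta\le z_i^*\le b_i-\delta$ for some $\delta>0$.

Condition (i) holds if $T_1=\dots=T_N$, and in particular if $N=1$. It makes $z^*$ and $z^\gamma$ unique.

By (ii), we may test (2.5) with perturbations that are small in $L^\infty$ and keep $h$ nonnegative. Perturbations with zero sum show that $F_i(z^*)$ does not depend on $i$. Nonnegative perturbations and multiples of $-\min\{h(z^*),1\}$ show that $F_i(z^*)\ge0$ and $F_i(z^*)h(z^*)=0$. With $1/\nu:=\sum_i1/\nu_i$, it follows that

$$F_i(z^*)=q_+,\qquad\nu h(z^*)=q_-,\qquad q:=\nu\Big(\sum_i\frac{p_i(z^*)}{\nu_i}-f\Big).\tag{4.1}$$

We call $q$ the *switching function*. It belongs to $H^1(D)$ if and only if $f$ does.

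**Definition 1** The game has a *regular free boundary* if $q\in C^2(D)$, the set $\{q\ge0\}$ is a nonempty compact subset of $D$, and $\nabla q\ne0$ on $\Gamma:=\{q=0\}$.

**Example 1** Every $q$ with $\|q\|\le1$ occurs as a switching function. Fix $\psi$, $\nu_i$, $u_d^i$, and $T_i=T$, and set

$$p_i^*=\mathbb E\big[U_GT^*(TU_G(q_-/\nu)-u_d^i)\big],\qquad f=\sum_i\frac{p_i^*}{\nu_i}-\frac q\nu,\qquad z_i^*=\frac{q_+-p_i^*}{\nu_i}.$$

Choose $\varrho\ge1+\|f\|+\max_i\|z_i^*\|$ independently of $q$, and let

$$Z^i_{\rm ad}=\{w:\|w_-\|\le\varrho,\ \|w\|\le N\varrho\}.$$

Then (4.1) and Assumptions 1 and 2 hold.

The SUFR condition of [8, Def. 3] holds as well. For any admissible $z_{-i}$, the response $f_-+\sum_{j\ne i}(z_j)_-$ is admissible and gives a state above $\psi+\kappa$. Nevertheless, Theorem 2 shows that no multiplier exists if $q_+\ne0$. The conclusions of [8, Thms. 4, 6, 9] therefore do not extend to lognormal coefficients.

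The rates are expressed through two length scales,

$$s_\gamma:=(\log\gamma)^{-1/(2\min\{\alpha,1\})},\qquad r_\gamma:=(\log\gamma)^{-1/(2\min\{\alpha,2\})}.$$

**Theorem 3** *Let Assumptions 1 and 2 hold with $\alpha\ne1$, and suppose that the game has a regular free boundary. Then, for all large $\gamma$,*

$$c\,s_\gamma^{3/2}\le\|z^\gamma-z^*\|\le C\,s_\gamma^{3/2}.$$

**Theorem 4** *Let $G$ satisfy Assumption 1(i) with $\alpha\notin\{1,2\}$. Fix a closed ball $Q\subset D$ and let*

$$\mathcal Q=\{q\in H^1(D):\|q\|_{H^1(D)}\le1,\ q\le0\text{ outside }Q\}.$$

*For the games of Example 1 and all large $\gamma$,*

$$c\,r_\gamma\le\sup_{q\in\mathcal Q}\|z^\gamma-z^*\|\le C\,r_\gamma.$$

The two theorems are proved together in a series of lemmas. In Example 1, the control sets are fixed and $f$ is uniformly bounded. Hence (3.2), and all constants derived from it, are uniform in $q\in\mathcal Q$.

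### 4.2 Lower bounds

We first show that a nonnegative supersolution cannot vary too quickly.

**Lemma 2** *Let $g\in C(\bar D)$ and $\lambda=U_gm$ with $0\le m\in L^2(D)$. Let all balls be centered at $x_0$, with $B_{4r}\subset D$. The following estimates hold with $C$ depending only on $d$.*

(i) *If the oscillation of $g$ on $B_{4r}$ is at most $1$, then*
$$r^{-d}\int_{B_{2r}}\lambda\le C\operatorname*{ess\,inf}_{B_r}\lambda.\tag{4.2}$$

(ii) *Suppose that the hypothesis of (i) holds, or that $g\in C^1$ and $|\nabla g-\nabla g(x_0)|\le1/(2r)$ on $B_r$. Then*
$$\int_{B_{r/2}}\lambda\le C\int_{B_r\setminus B_{r/2}}\lambda.\tag{4.3}$$

*Proof* Part (i) is the weak Harnack inequality [12, Thm. 8.18]. For $d=1$, it follows because $\lambda$ is nonnegative and concave in the variable $\int e^{-g}dx$. Clearly (4.2) implies (4.3).

In the remaining case, we normalize so that $r=1$, $x_0=0$, and $g(0)=0$. Write $\nabla g(0)=\tau\mathbf e$ with $\tau\ge0$ and $|\mathbf e|=1$. Then $\tilde g:=g-\tau\mathbf e\cdot x$ satisfies $|\tilde g|,|\nabla\tilde g|\le\frac12$ on $B_1$.

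Fix $0\le\theta\in C_c^\infty(B_1)$ with $\theta=1$ on $B_{1/2}$. Put $\chi=\theta e^{-\mathbf e\cdot x}$ and $\varphi=e^{-\tau\mathbf e\cdot x}\chi$. We compute

$$\operatorname{div}(e^g\nabla\varphi)=e^{\tilde g}\big[\Delta\chi-\tau\mathbf e\cdot\nabla\chi+\nabla\tilde g\cdot(\nabla\chi-\tau\chi\mathbf e)\big].$$

Its modulus is at most $C(1+\tau)$ on $B_1$. On $B_{1/2}$ it equals

$$e^{\tilde g}\chi\,(1+\tau)(1-\mathbf e\cdot\nabla\tilde g)\ge c(1+\tau).$$

Since $\int\lambda\operatorname{div}(e^g\nabla\varphi)=-\int m\varphi\le0$, division by $1+\tau$ gives (4.3). □

The second alternative in (ii) places no restriction on the size of $\nabla g$. This is why the two theorems involve different scales.

**Lemma 3** *The following statements hold for all small $r$, with $c$ independent of $r$. In both, $0\le\eta\in L^2(D)$, and the stated inequality is assumed for all balls $B_{4r}\subset D$.*

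(i) *If $q$ is as in Definition 1 and $\eta$ satisfies (4.2), then $\|\min\{|\eta-q_+|,1\}\|\ge cr^{3/2}$.*

(ii) *There is $q\in\mathcal Q$, depending on $r$, such that $\|\eta-q_+\|\ge cr$ for every $\eta$ that satisfies (4.3).*

*Proof* (i) Choose at least $cr^{1-d}$ disjoint balls $B_{2r}$ centered on $\Gamma$. As $\nabla q\neq0$ on $\Gamma$, each of them satisfies

$$\int_{B_{2r}}q_+\ge cr^{d+1},\qquad|B_r\cap\{q\le0\}|\ge cr^d,\qquad q\le1\text{ on }B_{2r}.$$

The function $w=\min\{\eta,1\}$ also satisfies (4.2), possibly with a larger constant. Since $w=|w-q_+|$ on $\{q\le0\}$,

$$cr^{d+1}\le\int_{B_{2r}}|w-q_+|+Cr^d\operatorname*{ess\,inf}_{B_r}w\le C\int_{B_{2r}}|w-q_+|.$$

Thus $\int_{B_{2r}}|w-q_+|^2\ge cr^{d+2}$. We sum over the balls, on which $|w-q_+|\le\min\{|\eta-q_+|,1\}$.

(ii) Choose at least $cr^{-d}$ disjoint balls $B_r(x_j)\subset Q$. Let $q=c_1\sum_j(r/2-|x-x_j|)_+$, with $c_1>0$ independent of $r$ and so small that $q\in\mathcal Q$. Since $q$ vanishes on the annuli, (4.3) gives

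$$cr^{d+1}\le\int_{B_{r/2}(x_j)}q\le C\int_{B_r(x_j)}|\eta-q|.$$

Cauchy-Schwarz and summation yield $\|\eta-q\|^2\ge cr^2$. □

**Lemma 4** *The lower bounds in Theorems 3 and 4 hold.*

*Proof* With $x,x'$ ranging over $\bar D$, define

$$Y_1=\sup_{|x-x'|\le8r}\big(G(x)-G(x')\big),\qquad Y_2=\sup_{|x-x'|\le r,\ |\mathbf e|=1}2r\,\mathbf e\cdot\big(\nabla G(x)-\nabla G(x')\big),$$

the latter for $\alpha>1$. By (G1), their expectations tend to zero with $r$. By (2.3) and (G3), for small $r$,

$$\mathbb P(Y_j>1)\le\exp\big(-c\,r^{-2\min\{\alpha,j\}}\big).$$

For Theorem 3, take $Y=Y_1$ and $r=c_0s_\gamma$. For Theorem 4, take $r=c_0r_\gamma$, with $Y=Y_1$ if $\alpha<1$ and $Y=Y_2$ if $\alpha>1$. If $c_0$ is small, then $\mathbb P(Y>1)\le\gamma^{-4}$ for large $\gamma$.

Let $\eta=\gamma\mathbb E[1_{\{Y\le1\}}U_Gv^\gamma]$. Each of (4.2) and (4.3) defines a closed convex cone in $L^2(D)$. Lemma 2 therefore shows that $\eta$ satisfies (4.2) in the case of Theorem 3, and (4.3) in the case of Theorem 4. Since $v^\gamma\le|U_Gh^\gamma|$, (2.1) and Cauchy-Schwarz give

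$$\|\eta^\gamma-\eta\|\le C\gamma\,\mathbb E\big[1_{\{Y>1\}}e^{2\|G\|_{C(\bar D)}}\big]\le C/\gamma.$$

It remains to relate $\eta^\gamma$ to the controls. If $z_1^\gamma$ lies in the interior of $Z^1_{\rm ad}$, then (2.6) and (4.1) give

$$\eta^\gamma-q_+=\nu_1(z_1^\gamma-z_1^*)+p_1(z^\gamma)-p_1(z^*).\tag{4.4}$$

For a box, (4.4) holds at almost every point where $|z_1^\gamma-z_1^*|<\delta$. In both cases of Assumption 2(ii), we conclude that

$$\|\min\{|\eta^\gamma-q_+|,1\}\|\le C\big(\|z_1^\gamma-z_1^*\|+\|p_1(z^\gamma)-p_1(z^*)\|\big).\tag{4.5}$$

As $p_1$ is Lipschitz, Lemma 3(i) yields $\|z^\gamma-z^*\|\ge cs_\gamma^{3/2}-C/\gamma$.

For Theorem 4, take $q$ from Lemma 3(ii). Either $\|z^\gamma-z^*\|\ge1$, or (4.4) holds and $\|z^\gamma-z^*\|\ge cr_\gamma-C/\gamma$. □

### 4.3 Upper bounds

We reduce the upper bounds to the construction of a mollifier.

**Lemma 5** *Let $r\le1$, and let $k$ be an even probability density on $\mathbb R^d$ such that*

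$$\int|y|^3k(y)\,dy\le Cr^3,\qquad(h^\gamma,q_+*k)\ge-Cr^3.\tag{4.6}$$

*Then $\|z^\gamma-z^*\|\le Cr^{3/2}$ in the setting of Theorem 3, and $\|z^\gamma-z^*\|\le Cr$ in that of Theorem 4.*

*Proof* Write $\tilde q=q_+*k$ and $h^*=h(z^*)$. By (3.3), $(F(z^\gamma),z^\gamma-z^*)\le0$. Strong monotonicity and (4.1) give

$$c\|z^\gamma-z^*\|^2\le-(q_+,h^\gamma-h^*)=(\tilde q-q_+,h^\gamma-h^*)+(\tilde q,h^*)-(\tilde q,h^\gamma).$$

By Young's inequality,

$$\|z^\gamma-z^*\|^2\le C\big(\|\tilde q-q_+\|^2+(\tilde q,q_-)+r^3\big).\tag{4.7}$$

For $x,x-y\in D$, we have $q_+(x-y)q_-(x)\le|q(x-y)-q(x)|^2$. If $q\in\mathcal Q$, the translation estimate in $H^1$, applied to $q_+$ and to an extension of $q$, bounds the first two terms in (4.7) by $Cr^2$.

For a regular free boundary, we claim that

$$\|q_+(\cdot+y)-2q_++q_+(\cdot-y)\|^2+(q_+(\cdot-y),q_-)\le C|y|^3.$$

This is clear when $|y|$ is bounded away from zero. For small $|y|$, both integrands are $O(|y|^2)$ within distance $|y|$ of $\Gamma$, which is a set of measure $O(|y|)$. Elsewhere, the first is $O(|y|^4)$ and the second vanishes. This proves the claim. Since $k$ is even, integration against $k$ bounds the right side of (4.7) by $Cr^3$. □

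Next, we observe that the states remain bounded from below after large shifts of the field. Since $u_-\le|\psi|+(\psi-u)_+$, (2.4) and (3.2) imply

$$\mathbb E\|(U_{G+g}h^\gamma)_-\|\le C\qquad\text{whenever }\|g\|_{\mathcal H}^2\le\log\gamma.\tag{4.8}$$

**Lemma 6** *Let Assumption 1 hold and let $Q\subset D$ be compact. For large $\gamma$, there is an even probability density $k$ with $\int|y|^3k\le Cr_\gamma^3$ and $h^\gamma*k\ge-Cr_\gamma^3$ on $Q$.*

*Proof* Let $B=B_{2L}(0)$. Put $n=2$ if $\alpha>2$ and $n=0$ otherwise. Choose $K$ such that $E=\{\|G\|_{C^n(\bar B)}\le K\}$ has probability at least $\frac12$. We construct a radial $g\in\mathcal H$ with $\|g\|_{\mathcal H}^2\le\log\gamma$ and, on $E$, a function $\lambda=\lambda[G]\ge0$ on $B$ with these properties:

(a) $\int\lambda\ge c$ and $\int(1+|x|^3/r_\gamma^3)\lambda\le C$.

(b) For each $y\in Q$, the hypotheses of Lemma 1 hold on $D-y$ for the coefficient $e^{G+g}$, with $\varepsilon=Cr_\gamma^3$.

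(c) The map $G\mapsto\lambda[G]$ is continuous and commutes with the reflection $x\mapsto-x$.

Given these, let $k$ be $\mathbb E[1_E\lambda]$, normalized to have mass one. The moment bound follows from (a). The law of $G$ is reflection invariant, so $k$ is even by (c).

For $y\in Q$, apply the construction to $G(y+\cdot)$, which has the same law as $G$. On the corresponding event, Lemma 1 applies to $\lambda[G(y+\cdot)](\cdot-y)$ with the coefficient $e^{G+g(\cdot-y)}$. Taking expectations over this event and using (4.8), we obtain $(h^\gamma*k)(y)\ge-Cr_\gamma^3$.

*Case $\alpha>2$.* Take $g=R\phi$ with $R=\sqrt{\log\gamma}/\|\phi\|_{\mathcal H}$, and $\lambda=R^{d/2}e^{-R|x|^2/2-G}$. Since $R^{-1/2}$ is a multiple of $r_\gamma$, (a) holds. Property (b) was shown after (3.1), and (c) is clear.

*Case $\alpha\le2$.* Fix a radial $\theta\in C_c^\infty(\mathbb R^d)$ with $\theta=1$ on $B$, and let $g_t=6\theta\log(t^2+|x|^2)$. Then $\partial_tg_t=12\,\theta\,t^{-1}w(x/t)$ with $w=(1+|x|^2)^{-1}$. As $d\le3$, we have $w\in\mathcal H$, and scaling gives $\|w(\cdot/t)\|_{\mathcal H}\le Ct^{-\alpha}$ for $t\le1$. Integration from $r$ to $1$ yields $\|g_r\|_{\mathcal H}\le Cr^{-\alpha}$. We may therefore take $g=g_r$, where $r$ is a sufficiently large fixed multiple of $r_\gamma$.

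Put $W=r^2+|x|^2$. On $E$, the coefficient $A=e^{G+g}$ is comparable to $W^6$ in $B$. Let $\lambda\in H_0^1(B)$ solve

$$-\operatorname{div}(A\nabla\lambda)=m:=r^{10-d}1_{B_r(0)}.$$

Then $\lambda\ge0$ and (c) holds. Set $I=\int A|\nabla\lambda|^2=\int m\lambda$. From $\operatorname{div}(xW^5)\ge W^5$, integration by parts gives the Hardy inequality

$$\int W^5\lambda^2\le4\int W^6|\nabla\lambda|^2\le CI.$$

Hence $I\le Cr^{5-d/2}(\int W^5\lambda^2)^{1/2}\le Cr^{5-d/2}I^{1/2}$, and so

$$\int W^5\lambda^2\le Cr^{10-d}.\tag{4.9}$$

Testing the equation with $(r-|x|)_+$ gives $cr^{11}\le I^{1/2}r^{6+d/2}$. Thus $\int_{B_r(0)}\lambda=r^{d-10}I\ge c$. Moreover, by (4.9) and $d\le3$,

$$\int(W/r^2)^{3/2}\lambda\le Cr^{-d/2}\Big(\int(W/r^2)^{-2}\Big)^{1/2}\le C.$$

This proves (a).

For (b), let $3\rho=\operatorname{dist}(Q,\partial D)$ and suppose that $r<\rho$. If $x\in\partial D-y$, then $B_{2\rho}(x)\subset B\setminus B_\rho(0)$. On this ball, $\lambda$ solves a homogeneous equation with ellipticity constants independent of $r$, and its $L^2$ norm is at most $Cr^{7/2}$ by (4.9). The local $L^2$-to-$L^\infty$ estimate [12, Thm. 8.17] gives $\lambda\le Cr^3$ on $B_\rho(x)$. Finally, $\|m\|\le Cr^3$. □

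Lemmas 5 and 6 prove the upper bound in Theorem 4. They also prove it in Theorem 3 for $\alpha<1$, where $r_\gamma=s_\gamma$. For $\alpha>1$, we must reach the finer scale $s_\gamma$. To do so, we split $q_+$ into pieces that decrease along rays.

**Lemma 7** *Let $q$ be as in Definition 1. Then $q_+$ is a finite sum of nonnegative Lipschitz functions $\zeta$ with compact support in $D$ and the following property. There are $x_0\in D$ and $\sigma\in(0,1]$ such that $\zeta$ is $C^2$ near $x_0$, $\nabla\zeta(x_0)=0$, $\Delta\zeta(x_0)<0$, and*

$$(x-x_0)\cdot\nabla\zeta(x)\le-\sigma|x-x_0|\,|\nabla\zeta(x)|\quad\text{a.e.}\tag{4.10}$$

*Proof* Cover $\{q\ge0\}$ by finitely many balls $V_j\Subset D$ with bi-Lipschitz $C^2$ charts $\Psi_j$ on $\bar V_j$, each of one of two kinds. Either the last component of $\Psi_j$ is $q$, or $\Psi_j$ is the identity and $q>0$ on $\bar V_j$. Choose $0\le\chi_j\in C_c^\infty(V_j)$ with $\sum_j\chi_j=1$ near $\{q\ge0\}$.

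Let $b$ be the cubic B-spline supported on $[-2,2]$. It is even, and it equals $\frac23-t^2+\frac12t^3$ on $[0,1]$ and $\frac16(2-t)^3$ on $[1,2]$. Direct computation gives $bb''-b'^2\le-\frac1{12}$ on $[0,1]$ and $(\log b)''\le-3$ on $[1,2)$. Thus $\log b$ is strongly concave on $(-2,2)$. With $\beta(y)=\prod_lb(y_l)$, set

$$\Sigma(x)=\sum_j\sum_{n\in\mathbb Z^d}(\chi_j\circ\Psi_j^{-1})(\delta n)\,\beta(\Psi_j(x)/\delta-n),$$

where all functions are extended by zero. Derivatives of these splines up to order two are local averages of difference quotients of their coefficients [6]. Hence $\Sigma\to1$ in $C^2$ near $\{q\ge0\}$ as $\delta\to0$. For small $\delta$, $q_+$ is therefore a finite positive combination of nonzero functions

$$\zeta=q_+\,\beta(\Psi_j/\delta-n)/\Sigma.$$

In the variable $y=\Psi_j(x)/\delta-n$, the set $\{\zeta>0\}$ is an open box $P$. On $P$,

$$\ell:=\log\zeta=\ell_0+\ell_1,$$

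where the first and second derivatives of $\ell_1$ are $O(\delta)$. Depending on the kind of chart, $\ell_0=\log\beta+\log(y_d+n_d)$ with an integer $n_d\ge-1$, or $\ell_0=\log\beta$.

All constants in the rest of the proof are independent of $j$, $n$, and small $\delta$. The function $\ell$ is strongly concave and tends to $-\infty$ at $\partial P$. Each partial derivative of $\ell_0$ depends on one variable and blows up at both ends of its interval, uniformly in $n_d$. Thus the maximizer $y_0$ of $\ell$ stays away from $\partial P$, and $|\nabla^2\ell|\le C$ on a ball of fixed radius about $y_0$.

Let $y\in P$ and $t=|y-y_0|$. For a small fixed $\varepsilon>0$, it follows that

$$\ell(y)\le\ell(y_0)-ct^2\le\ell(y')\qquad\text{whenever }|y'-y_0|\le\varepsilon t.$$

By concavity, $\nabla\ell(y)\cdot(y'-y)\ge0$ for all such $y'$. This means that

$$(y-y_0)\cdot\nabla\ell(y)\le-\varepsilon t|\nabla\ell(y)|.$$

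Let $x_0$ correspond to $y_0$. Taylor's formula gives $\delta^{-1}D\Psi_j(x)(x-x_0)=y-y_0+O(\delta t^2)$. Also, $t|\nabla_y\ell|$ is comparable to $|x-x_0||\nabla_x\ell|$. For sufficiently small $\delta$, this proves (4.10) on $\{\zeta>0\}$. Elsewhere, $\nabla\zeta=0$ a.e. Finally, $x_0$ is a nondegenerate maximum of $\zeta$. □

**Lemma 8** *Let the assumptions of Theorem 3 hold with $\alpha>1$. Let $k$ be the probability density proportional to $e^{-|y|/s}$, where $s$ is a sufficiently large fixed multiple of $s_\gamma$. Then (4.6) holds with $r=s$ for large $\gamma$.*

*Proof* The moment bound is clear. It suffices to show that $(h^\gamma,\lambda)\ge-Cs^3$ for $\lambda=\zeta*k$, where $\zeta$ is one of the finitely many functions of Lemma 7. We take $x_0=0$.

Choose $\rho>0$ such that $\zeta$ is $C^2$ with $\Delta\zeta<0$ on $\bar B_{2\rho}(0)$. Set $R=4/(\sigma\rho s)$. Since $s_\gamma=(\log\gamma)^{-1/2}$, our choice of $s$ ensures that $\|R\phi\|_{\mathcal H}^2\le\log\gamma$. We work on an event $\{\|G\|_{C^1(\bar D)}\le K\}$ of probability at least $\frac12$, and put

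$$g=G+R\phi,\qquad\mathcal A=\Delta+\nabla g\cdot\nabla.$$

We claim that $\mathcal A\lambda\le Cs^3$ in $D$. Note that $\lambda\in C^2$, because $\zeta$ is Lipschitz and $k\in W^{1,1}$. From $\nabla g=Rx+\nabla G$ and (4.10),

$$\nabla g\cdot\nabla\lambda(x)\le\int k(y)\big[K+R|y|-\sigma R|x-y|\big]|\nabla\zeta(x-y)|\,dy.\tag{4.11}$$

Suppose first that $|x|\ge\rho$. Since $|\nabla k|=k/s$, we have $\Delta\lambda\le s^{-1}k*|\nabla\zeta|$. For $s\le1/K$, this gives

$$\mathcal A\lambda(x)\le\int k(y)\big[2/s+2R|y|-\sigma R\rho\big]|\nabla\zeta(x-y)|\,dy.$$

The bracket is nonpositive for $|y|\le\sigma\rho/4$. The rest of the integral is exponentially small in $1/s$.

Now let $|x|<\rho$. There $\Delta\lambda\to\Delta\zeta$ uniformly as $s\to0$, so $\Delta\lambda\le-c$. Since $|\nabla\zeta(x-y)|\le C|x-y|$, maximization over $|x-y|$ bounds the right side of (4.11) by

$$\frac CR\int k(y)(K+R|y|)^2\,dy\le Cs.$$

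Thus $\mathcal A\lambda(x)\le0$ for small $s$, and the claim follows.

The function $\lambda_1=L^2-|x|^2$ satisfies $\mathcal A\lambda_1\le-2d-2R|x|^2+2K|x|\le-1$ for large $R$. With $\hat\lambda=\lambda+Cs^3\lambda_1$, we therefore have

$$0\le-\operatorname{div}(e^g\nabla\hat\lambda)=-e^g\mathcal A\hat\lambda\le CRe^{-R}\quad\text{in }D.$$

Also $|\hat\lambda|\le Cs^3$ on $\partial D$, since $\zeta$ has compact support in $D$. Lemma 1 yields

$$(h^\gamma,\lambda)\ge-Cs^3\big(1+\|(U_gh^\gamma)_-\|\big).$$

We average over the event and apply (4.8). □

Together with Lemma 5, this completes the proofs of Theorems 3 and 4.

**Remark 2** For the excluded values of $\alpha$, the upper bounds remain valid by Lemmas 5 and 6. The estimates (2.3) hold with any slightly smaller $\alpha$, so the lower bounds hold with an arbitrarily small loss in the exponent.

### 4.4 Violation probabilities and sampling

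By (3.2) and Markov's inequality, $\mathbb P(\|v^\gamma\|^2\ge\varepsilon)\le C/(\gamma\varepsilon)$. The probabilistic rate of [8, Prop. 2] thus survives, although the controls converge only logarithmically. The algorithms in [8] also replace $\mathbb P$ by an empirical measure, and the lower bound carries over to that setting.

**Corollary 1** *Under the assumptions of Theorem 3, let $z^{\gamma,M}$ be any equilibrium of NEP$_\gamma$ with $\mathbb P$ replaced by the empirical measure of $M$ independent copies of $G$. For large $M$, with probability at least $1-CM^{-1/2}$,*

$$\|z^{\gamma,M}-z^*\|\ge c\,(\log M)^{-3/(4\min\{\alpha,1\})}\qquad\text{for all }\gamma>0.$$

*Proof* Take $r=c_0s_M$ in the proof of Lemma 4. With probability at least $1-M^{-3}$, every sample satisfies $Y_1\le1$. The empirical version of $\eta^\gamma$ then satisfies (4.2) for every $\gamma$.

Let $p_1^M$ be the empirical version of $p_1$. By (2.1) and Chebyshev's inequality, with probability at least $1-CM^{-1/2}$ its Lipschitz constant is at most $C$ and $\|p_1^M(z^*)-p_1(z^*)\|\le M^{-1/4}$.

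Estimate (4.5) holds for the empirical game with $p_1^M(z^{\gamma,M})$ in place of $p_1(z^\gamma)$. Lemma 3(i) now gives $cs_M^{3/2}\le C(\|z^{\gamma,M}-z^*\|+M^{-1/4})$. □

## 5 Conclusions and outlook

For Matérn-type lognormal coefficients, the existence and primal convergence results of [8] remain true, whereas the multiplier rule does not. The almost sure state constraint becomes a sign constraint on the source, which the MY penalty enforces only down to a logarithmically small length scale. In the setting of Theorem 3, an accuracy $\varepsilon$ requires a penalty parameter of at least $\exp(c\,\varepsilon^{-4\min\{\alpha,1\}/3})$. With high probability, the sampled game needs a sample size of the same form.

We have not determined the logarithmic corrections at the excluded values of $\alpha$. Our rates also do not cover active control constraints or games that are not strongly monotone. For computations with this model, Theorem 1 suggests imposing $f+\sum_iz_i\ge0$ directly, which removes the need for a state penalty.

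## References

1. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
2. Antil, H., Dolgov, S., Onwunta, A.: Smoothed Moreau-Yosida tensor train approximation of state-constrained optimization problems under uncertainty. arXiv:2301.08684
3. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)
4. Charrier, J.: Strong and weak error estimates for elliptic partial differential equations with random coefficients. SIAM J. Numer. Anal. **50**, 216–246 (2012)
5. Chen, P., Ghattas, O.: Sparse polynomial approximation for optimal control problems constrained by elliptic PDEs with lognormal random coefficients. arXiv:1903.05547
6. de Boor, C.: A Practical Guide to Splines, revised edn. Springer, New York (2001)
7. Falk, R.S.: Error estimates for the approximation of a class of variational inequalities. Math. Comp. **28**, 963–971 (1974)
8. Gahururu, D.B., Hintermüller, M., Surowiec, T.M.: Risk-neutral PDE-constrained generalized Nash equilibrium problems. Math. Program. **198**, 1287–1337 (2023)
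9. Geiersbach, C., Henrion, R.: Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965
10. Geiersbach, C., Hintermüller, M.: Optimality conditions and Moreau-Yosida regularization for almost sure state constraints. arXiv:2108.01391
11. Geiersbach, C., Wollner, W.: Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints. arXiv:2009.04168
12. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
13. Graham, I.G., Kuo, F.Y., Nichols, J.A., Scheichl, R., Schwab, C., Sloan, I.H.: Quasi-Monte Carlo finite element methods for elliptic PDEs with lognormal random coefficients. Numer. Math. **131**, 329–368 (2015)
14. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
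15. Rockafellar, R.T., Wets, R.J.-B.: Stochastic convex programming: relatively complete recourse and induced feasibility. SIAM J. Control Optim. **14**, 574–589 (1976)
16. Tong, S., Subramanyam, A., Rao, V.: Optimization under rare chance constraints. SIAM J. Optim. **32**, 930–958 (2022)
17. van der Vaart, A., van Zanten, H.: Information rates of nonparametric Gaussian process methods. J. Mach. Learn. Res. **12**, 2095–2119 (2011)
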